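# Degree over Beam Width: Tight Recall Guarantees for DiskANN on Held-Out Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph indices for nearest-neighbor search are tuned by widening the search beam until recall is high enough. Worst-case theory does not explain why this works. Gollapudi et al. (2025) proved that beam search on a DiskANN graph with parameter $\alpha$ is an $\frac{\alpha}{\alpha-1}$-approximation in Euclidean space, and their tight examples have zero recall at every beam width. We ask how many points of a dataset can be such bad queries for the index built on the other points. For the slow-preprocessing DiskANN graph and unmodified beam search of width $L$, we show the following.

- For $\alpha\ge2$, on every dataset in every metric, a random held-out query misses its exact nearest neighbor with probability at most the *average out-degree divided by $L+1$*. Sorting before pruning extends this to $\alpha\ge1.7$ in Euclidean space. The extension fails if either assumption is dropped.
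- For every $\alpha>1$ and maximum out-degree $R$, the width needed for high recall in general metrics is $\Theta(R^h)$ in the worst case, where $h=\lceil\log_\alpha(1+2/\alpha)\rceil$.
- The average degree alone determines a sufficient width exactly when $\alpha\ge2$ in general metrics, and exactly when $\alpha>\sqrt2$ in Euclidean space.

## 1. Introduction

A nearest-neighbor index stores a finite subset of a metric space and, given a query $q$, tries to report the $k$ stored points closest to $q$. Theoretical work usually judges the answer by its approximation ratio. Benchmarks judge it by *recall*, the fraction of the true neighbors that are returned, averaged over test queries. These queries are often obtained by holding out part of the data.

Graph indices such as DiskANN (Subramanya et al., 2019) answer queries by *beam search*, which walks a sparse graph while remembering the $L$ best points seen. Indyk & Xu (2023) proved that greedy search on the slow-preprocessing DiskANN graph has ratio $\frac{\alpha+1}{\alpha-1}$. Gollapudi et al. (2025) extended this to beam search, and improved it to $\frac{\alpha}{\alpha-1}$ in Euclidean space using the fact that candidates are sorted before they are pruned. Other graphs achieve ratio $1+\epsilon$ in bounded dimension (Lu & Tao, 2025; Har-Peled et al., 2025). A ratio above one gives no bound on recall.

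Known guarantees of exactness need further ingredients. Some assume a particular random model for the data (Laarhoven, 2017; Prokhorenkova & Shekhovtsov, 2020). Others change the stopping rule so that the search continues as long as necessary (Al-Jazzazi et al., 2025; Li et al., 2026; Agrawal & Shiragur, 2026). The last of these is the closest to our work. It gives stopping rules that are exact on DiskANN graphs, but does not bound the amount of search they require.

For a fixed width, no recall guarantee can hold for all queries. For each $L$, Gollapudi et al. (2025, Appendix A.5) trap the beam in a cluster of $L$ points containing no true neighbor. That example, however, spends $L$ data points on a single bad query. This suggests three questions.

> 1. Hold out one point of an arbitrary dataset and use it as the query. For what fraction of the points can beam search of width $L$ fail?

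> 2. Can this fraction be bounded by the sparsity of the graph alone, with no reference to dimension, aspect ratio or distribution?

> 3. Sorting improves the approximation ratio. Does it provably improve recall?

**Our Contributions** We answer all three questions. Let $\mathrm{err}_k(L)$ be the fraction of points $q$ of a dataset $S$ for which beam search of width $L$, on the index built from $S\setminus\{q\}$, fails from some start node to return the exact $k$ nearest neighbors of $q$. Let $\bar d_h$ be the average number of other nodes that a node can reach within $h$ hops in the index built from $S$. Thus $\bar d_1$ is the average out-degree.

> **Theorem 1.1** (Recall bound). *Let $\alpha>1$ and $h=\lceil\log_\alpha\gamma\rceil$, where*
>
> $$\gamma=\max\Big\{1+\frac1\alpha,\ 1+\frac2{\alpha^2}\Big\}\quad\text{for the }\ell_2\text{ metric with sorted pruning,}$$
> $$\gamma=1+\frac2\alpha\quad\text{for any metric and any pruning order.}$$
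>
> *Then on every dataset, the slow-preprocessing DiskANN graph satisfies*
>
> $$\mathrm{err}_1(L)\le\frac{\bar d_h}{L+1}.$$
>
> *In particular, $\mathrm{err}_1(L)\le\bar d_1/(L+1)$ for $\alpha\ge2$, and for $\alpha\ge1.7$ in the sorted $\ell_2$ case.*

For instance, at $\alpha=2$ a beam 100 times as wide as the average degree has recall@1 at least 99% on every dataset. The constant in the bound $\bar d_1/(L+1)$ is optimal, and in general metrics so is the exponent $h$, for every $\alpha>1$ (Theorem 3.4). On one and the same Euclidean dataset, sorting can reduce the required width quadratically (Theorem 3.5). We also determine the values of $\alpha$ for which the average degree suffices (Theorem 3.6), treat $k>1$, and bound the number of search steps.

## 2. Preliminaries

**Notation.** The dataset $S$ consists of $n$ distinct points with metric $D$. Its aspect ratio $\delta$ is the largest pairwise distance divided by the smallest. It has doubling dimension $\Delta$ if every ball in $S$ is covered by $2^\Delta$ balls of half the radius centered in $S$. For $q\in S$, let $r_j(q)$ be the distance from $q$ to its $j$th nearest neighbor in $S\setminus\{q\}$. Throughout, $1\le k\le L\le n-1$ and $c=\frac{\alpha+1}{\alpha-1}$. Euclidean datasets may have any dimension.

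### 2.1. DiskANN Algorithm Overview

Each point $v$ has a fixed order on $S\setminus\{v\}$. To build the graph $G(P)$ on $P\subseteq S$, each $v\in P$ scans $P\setminus\{v\}$ in this order. It keeps $p$ as an out-neighbor unless some previously kept point $t$ satisfies

$$\alpha\,D(t,p)\le D(v,p).$$

In that case $t$ *prunes* $p$, and is a *witness* for $(v,p)$. Pruning is *sorted* if each $v$ scans by nondecreasing distance from $v$, with ties broken in some fixed way. We write $G=G(S)$ and $G_q=G(S\setminus\{q\})$.

A *witness path* from $v$ to $p$ starts at $t_0=v$. From $t_i$ it moves to $p$ if that edge exists, and otherwise to a witness for $(t_i,p)$. Hence $D(t_i,p)\le D(v,p)/\alpha^i$, and the path reaches $p$. In particular, every $G(P)$ is strongly connected.

BeamSearch visits a start node and maintains a list of the $L$ visited points closest to $q$. In each *step* it *expands* the closest unexpanded member of the list by visiting all of its out-neighbors. It stops when every member has been expanded. At all times,

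$$\text{a visited point outside the list is at least as far from }q\text{ as every member of the list.}\tag{1}$$

By strong connectivity, the final list $B=\{b_1,\dots,b_L\}$ has exactly $L$ points. We index them by distance from $q$ and put $\rho=D(b_L,q)$. By (1), $B$ is a *local optimum*: every out-neighbor of $B$ outside $B$ is at distance at least $\rho$ from $q$.

A run on $G_q$ *misses the top $k$* if $D(b_j,q)>r_j(q)$ for some $j\le k$. Thus $\mathrm{err}_k(L)$ is the fraction of $q\in S$ for which some run misses the top $k$. Average recall@$k$, with ties counted as correct, is at least $1-\mathrm{err}_k(L)$.

Suppose that $S$ is an i.i.d. sample from any atomless distribution and that pruning is sorted, with ties broken by index. Then $\mathbb E\,\mathrm{err}_k(L)$ bounds the failure probability of a fresh query against an index on $n-1$ samples. Queries exchangeable with the data were used to analyze other data structures by Clarkson (1999) and Dasgupta & Sinha (2015).

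### 2.2. Overview of Agrawal–Shiragur

We need one geometric fact from earlier work. It bounds how far a search must move away from the query in order to reach a point that it has not yet found.

**Lemma 2.1** (Exit lemma). *Let $\gamma$ be as in Theorem 1.1. Let $U$ be a set of nodes of $G_q$, and let $b\in U$ and $a\notin U$ be nodes with $D(a,q)\le r$ and $D(b,q)\le\mu$, where $r\le\mu$. Then $U$ has an out-neighbor $t\notin U$ with*

$$D(t,q)\le\gamma r+\frac{\mu-r}{\alpha}.$$

This is the argument of Agrawal & Shiragur (2026, Section 4), which builds on Gollapudi et al. (2025) and Al-Jazzazi et al. (2025). Appendix A.1 gives a proof, with Ptolemy's inequality in place of their semidefinite program.

Suppose that a run misses the top $k$ at position $j$. Fewer than $j$ members of $B$ lie within $r_j(q)$ of $q$, so some $a\notin B$ has $D(a,q)\le r_j(q)<\rho$. Lemma 2.1 with $U=B$, $r=r_j(q)$ and $\mu=\rho$ gives $\rho\le r+(\rho+r)/\alpha$. This yields the familiar bound

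$$\rho\le c\cdot r_k(q).\tag{2}$$

## 3. Overview of Proof

Earlier analyses fix a query and study the graph being searched. We compare that graph, $G_q$, with the graph $G$ in which the query is itself a node. We show that each failure on $G_q$ forces many short paths into $q$ in $G$. Since $G$ is the same for all queries, these paths can be counted. The scheme parallels the leave-one-out bound for support vector machines, which charges errors to support vectors (Vapnik, 1998).

The comparison uses a property of pruning that $\alpha$-reachability alone does not express.

**Lemma 3.1** (Stability lemma). *If $v\ne q$ and $(v,q)$ is not an edge of $G$, then $v$ has the same out-neighbors in $G$ and in $G_q$.*

Indeed, a pruned candidate prunes nothing, so deleting it changes no other decision of the scan.

### 3.1. Recall of Local Optima of Beam Search

Suppose that the beam misses the nearest neighbor. By Lemma 2.1, the distances from its members to $q$ differ by a factor less than $\gamma$. By Lemma 3.1, a witness path from a member toward $q$ stays in the beam until its last edge. Each hop shrinks the distance by a factor $\alpha$, so the path is short.

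**Lemma 3.2** (A failed beam points to the query). *If some run on $G_q$ misses the top 1, then at least $L+1$ other nodes reach $q$ within $h$ hops in $G$.*

The proof is in Appendix A.2. There are $n\bar d_h$ ordered pairs of distinct nodes joined by a path of at most $h$ hops, so Theorem 1.1 follows. Its last sentence holds because $1+2/\alpha\le\alpha$ for $\alpha\ge2$, and $\max\{1+1/\alpha,1+2/\alpha^2\}<\alpha$ for $\alpha\ge1.7$.

For $k>1$ we subsample. Let $S'$ contain each point independently with probability $1/k$. Define $\bar d_h^{(k)}$ as the expected number of such ordered pairs in $G(S')$, divided by $\mathbb E|S'|=n/k$.

**Theorem 3.3** (Recall for $k$ neighbors). *With $\gamma$ and $h$ as in Theorem 1.1, suppose that $\gamma<\alpha^h$. Then*

$$\mathrm{err}_k(L)\le\frac{\bar d_h+ek\,\bar d_h^{(k)}}{L}.$$

See Appendix A.3. In particular, this holds with $h=1$ for $\alpha>2$, and for $\alpha\ge1.7$ in the sorted $\ell_2$ case.

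### 3.2. Tightness and the Role of Sorting

If $G$ has maximum out-degree $R$, then $\bar d_h\le hR^h$. Width $hR^h/\epsilon$ therefore gives error at most $\epsilon$. In general metrics this exponent cannot be lowered for any $\alpha$, even with sorting.

**Theorem 3.4** (Optimality). *Fix $\alpha>1$, and let pruning be sorted.*

1. *There are Euclidean datasets with $\mathrm{err}_1(L)\ge(1-o(1))\,\bar d_1/(L+1)$ as $L\to\infty$.*
2. *Let $h=\lceil\log_\alpha(1+2/\alpha)\rceil$. For every $m\ge2$ there is a dataset with $R\le4hm$ and $\mathrm{err}_1(m^h)\ge1/4$.*

At the common setting $\alpha=1.2$, the exponent is thus exactly 6 in general metrics, and at most 5 in the sorted Euclidean case. The next result shows that sorting can be necessary for a gain of this kind.

**Theorem 3.5** (Sorting improves recall). *Let $1.7\le\alpha\le1.8$ and $m\ge4$. There is a Euclidean dataset on which $R=O(m)$ for every choice of pruning orders, and on which:*

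1. *with sorting, $\mathrm{err}_1(L)=O(m/L)$;*
2. *when all nodes scan their candidates in input order, $\mathrm{err}_1(m^2)\ge1/8$.*

Both theorems are proved in Appendix B. Each of our lower bounds uses a single start node for all of its bad queries.

### 3.3. When the Average Degree Suffices

Say that *average degree controls recall* if for all $d$ and $\epsilon>0$ there is an $L_0$ such that $\bar d_1\le d$ and $L\ge L_0$ imply $\mathrm{err}_1(L)\le\epsilon$. Together with Theorem 1.1, the next theorem shows that this holds exactly for $\alpha\ge2$ in general metrics, and exactly for $\alpha>\sqrt2$ in Euclidean space.

**Theorem 3.6** (Thresholds).

1. *For $\alpha>\sqrt2$ there are constants $M$ and $g$, depending only on $\alpha$, such that for every Euclidean dataset, all pruning orders and every $K\ge1$,*
$$\mathrm{err}_k(L)\le\frac{\bar d_1}{K}+\frac{k(MK+1)^g}{L}.$$
2. *For $1<\alpha\le\sqrt2$ there are arbitrarily large Euclidean datasets on which sorted pruning gives $\bar d_1<4$ and $\mathrm{err}_1(L)\ge1/4$ for all $L\le n-3$.*
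3. *For $1<\alpha<2$ and all $n>L+3$, there is an $n$-point metric on which sorted pruning gives $\bar d_1<5$ and $\mathrm{err}_1(L)\ge1-(L+3)/n$.*

Part 1 is proved in Appendix A.4, and parts 2 and 3 in Appendix B.4.

### 3.4. Convergence Rates of Beam Search

The bounds above describe the search at termination. When $\gamma<\alpha$, Theorem 1.1 survives an early cutoff.

**Theorem 3.7** (Number of steps). *If $\gamma<\alpha$, then $\mathrm{err}_1(L)\le\bar d_1/(L+1)$ even when the search is cut off after $L+\big\lceil\log_\alpha\big(1+\frac{\delta}{\alpha-\gamma}\big)\big\rceil$ steps.*

Under the usual assumption of bounded doubling dimension, a logarithmic width suffices for every $\alpha>1$.

**Theorem 3.8** (Doubling metrics). *For every $\alpha>1$, with or without a cutoff after $L+\lceil\log_\alpha\delta\rceil$ steps,*

$$\mathrm{err}_k(L)\le\frac{k\,(8c+8)^{\Delta}\,(1+\log_2\delta)}{L}.$$

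The proofs are in Appendix C. The packing count in the second proof follows an idea of Clarkson (1999).

## 4. Conclusion

Queries that defeat beam search exist at every width, but a dataset whose DiskANN graph is sparse contains few of them. We found the exact exponent relating width to maximum degree in general metrics, and the exact ranges of $\alpha$ in which the average degree is enough. We have not determined the optimal exponent for Euclidean data, and we do not claim that $1.7$ is the best constant. Our results are theoretical and concern slow preprocessing with held-out queries. Extending them to the fast construction would require a substitute for Lemma 3.1.

## A. Recall of Local Optima of Beam Search

### A.1. Proof for Lemma 2.1

*Proof.* Let $t=t_i$ be the first node outside $U$ on a witness path from $b$ to $a$ in $G_q$. Then $i\ge1$ and

$$D(t,q)\le r+\frac{D(b,a)}{\alpha^i}\le\Big(1+\frac2{\alpha^i}\Big)r+\frac{\mu-r}{\alpha^i}.$$

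This proves the general bound, and also the sorted Euclidean bound when $i\ge2$.

In the remaining case $i=1$, sorting gives $D(b,t)\le D(b,a)$. Ptolemy's inequality, valid for any four Euclidean points, states that

$$D(t,q)\,D(b,a)\le D(b,q)\,D(t,a)+D(a,q)\,D(b,t).$$

Dividing by $D(b,a)$ gives $D(t,q)\le\mu/\alpha+r=(1+1/\alpha)r+(\mu-r)/\alpha$. $\square$

### A.2. Proof for Lemma 3.2

*Proof.* Let $a$ be a nearest neighbor of $q$, and put $r=D(a,q)$ and $\mu=D(b_1,q)$. By assumption $r<\mu$, so $a\notin B$. Local optimality and Lemma 2.1 give

$$\rho\le\gamma r+\frac{\mu-r}{\alpha}<\gamma\mu\le\alpha^h\mu.$$

Fix $x\in B$ and a witness path $x=x_0,\dots,x_\ell=q$ in $G$. We claim that $x_i\in B$ for all $i<\ell$. Suppose that $x_i\in B$ and $i+1<\ell$. Then $(x_i,q)$ is not an edge of $G$, so by Lemma 3.1 the edge $(x_i,x_{i+1})$ belongs to $G_q$. Since $D(x_{i+1},q)\le\rho/\alpha<\rho$, local optimality gives $x_{i+1}\in B$.

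If $\ell>h$, then $x_h\in B$ and $D(x_h,q)\le\rho/\alpha^h<\mu$, contradicting the definition of $\mu$. Hence all $L$ members of $B$ reach $q$ within $h$ hops.

Finally, $(a,q)$ is an edge of $G$, because a witness for this pair would be closer to $q$ than $a$ is. $\square$

### A.3. Proof for Theorem 3.3

*Proof.* By Theorem 1.1, at most $n\bar d_h/L$ queries have a run that misses the top 1. Let $F$ be the set of other queries that have a run missing the top $k$. Fix such a run for each $q\in F$.

Here $D(b_1,q)=r_1(q)\le r_k(q)$, and some $a\notin B$ has $D(a,q)\le r_k(q)$. Lemma 2.1 with $r=\mu=r_k(q)$ gives

$$\rho\le\gamma r_k(q)<\alpha^hr_k(q).$$

Fix $x\in B$. At most $k-1$ points other than $x$ and $q$ are at distance less than $r_k(q)$ from $q$. The sample $S'$ contains $x$ and $q$, and none of these points, with probability at least

$$k^{-2}(1-1/k)^{k-1}\ge\frac1{ek^2}.$$

In that event, a witness path from $x$ to $q$ in $G(S')$ has at most $h$ edges. Otherwise its node after $h$ hops would be one of the excluded points. Summing over all pairs $(x,q)$ gives $|F|L/(ek^2)\le(n/k)\,\bar d_h^{(k)}$, as required. $\square$

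### A.4. Proof for Theorem 3.6, part 1

We first show that the low-degree nodes can reach one another without using the high-degree nodes. This step is a Euclidean version of the packing argument of Chen & Zhang (2026, Section 1.2), with the averaging bound of Rankin (1955) replacing the triangle inequality.

*Proof.* Fix $1<\beta<\alpha/\sqrt2$. Put $M=\alpha^2/(\alpha^2-2\beta^2)$, and let $g$ be the least integer with $\beta^g>4c$. Let $P$ be the set of nodes with out-degree at most $K$ in $G$, so that $|S\setminus P|\le n\bar d_1/K$. Let $H$ be the sorted DiskANN graph on $P$ with parameter $\beta$.

**Out-degrees in $H$.** Fix $v\in P$. Assign each out-neighbor $p$ of $v$ in $H$ to an out-neighbor $t$ of $v$ in $G$ with $D(t,p)\le D(v,p)/\alpha$, allowing $t=p$. Suppose that $p_1,\dots,p_m$ are assigned to the same $t$, and put $\ell_i=D(v,p_i)$. Sorted pruning gives $D(p_i,p_j)>\max\{\ell_i,\ell_j\}/\beta$ for $i\ne j$. Therefore

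$$\frac{m-1}{2\beta^2}\sum_i\ell_i^2\le\sum_{i<j}\|p_i-p_j\|^2=m\sum_i\|p_i-t\|^2-\Big\|\sum_i(p_i-t)\Big\|^2\le\frac m{\alpha^2}\sum_i\ell_i^2.$$

This gives $m\le M$, so $H$ has out-degree at most $MK$.

**Counting beams.** For $x\in S$, let $Q_x=\{q\in P\setminus\{x\}:D(x,q)\le c\,r_k(q)\}$. If $Q_x$ is nonempty, let $q_0$ be its member closest to $x$. Every $q\in Q_x$ satisfies

$$D(q_0,q)\le2D(x,q)\le2c\,r_k(q).$$

Following a witness path in $H$ from $q_0$ toward $q$ for at most $g$ hops, we reach a node $u(q)$ with $D(u(q),q)<r_k(q)/2$. There are at most $(MK+1)^g$ possible nodes $u(q)$.

Among the queries that share one such node, choose $q$ with the largest $r_k(q)$. All the others are at distance less than $r_k(q)$ from $q$, so there are at most $k-1$ of them. Hence $|Q_x|\le k(MK+1)^g$.

By (2), a query $q\in P$ with a run missing the top $k$ belongs to $Q_x$ for at least $L$ points $x$. There are therefore at most $nk(MK+1)^g/L$ such queries. $\square$

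## B. Tight Examples

Two observations are used repeatedly. The first is immediate from the pruning rule and holds for every order:

$$\text{if }\alpha\cdot\operatorname{diam}(C)\le\min_{p\in C}D(v,p),\text{ then }v\text{ has at most one out-neighbor in }C.\tag{3}$$

In particular, among $N$ equally spaced points on a segment, each has $O_\alpha(\log N)$ out-neighbors on the segment. To see this, split each dyadic range of distances into $O(\alpha)$ intervals and apply (3).

**Lemma B.1** (Trap lemma). *Let $W\subseteq S\setminus\{q\}$ contain a node $s$ but no nearest neighbor of $q$. Suppose that in $G_q$:*

1. *at least $L$ nodes are reachable from $s$ by paths inside $W$;*
2. *every out-neighbor of $W$ outside $W$ is strictly farther from $q$ than every node of $W$.*

*Then the run of width $L$ from $s$ misses the top 1.*

*Proof.* Suppose that some node outside $W$ is expanded, and consider the moment when the first such node $p$ is chosen. By condition 2 and (1), all visited nodes of $W$ are in the list together with $p$. So there are at most $L-1$ of them. They have all been expanded, since $p$ is the closest unexpanded member. They therefore include every node reachable from $s$ inside $W$, which contradicts condition 1. Hence the final list lies in $W$. $\square$

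### B.1. Tight example for the constant

*Proof for Theorem 3.4, part 1.* Choose non-collinear points $v,t,a$ in a plane with $D(v,t)<D(v,a)$ and $\alpha D(t,a)<D(v,a)$. The map

$$z\mapsto\big(D(z,v)^2-D(z,a)^2,\ D(z,t)^2-D(z,v)^2\big)$$

is an affine bijection of the plane. So some $z$ satisfies $D(z,a)<D(z,v)<D(z,t)$.

Let $X$ consist of $L$ equally spaced points on a segment in this plane starting at $v$. Take the segment short enough that:

- the strict inequalities above hold with any $x\in X$ in place of $v$;
- $\operatorname{diam}X<D(x,t)<\alpha D(x',t)$ for all $x,x'\in X$.

Let $q_i=z+\sigma e_i$ for $1\le i\le m$, where the $e_i$ are orthonormal and orthogonal to the plane, and $\sigma>\alpha\operatorname{diam}(X\cup\{t,a,z\})$. The dataset is $X\cup\{t,a,q_1,\dots,q_m\}$.

By distance from $q_i$, the other points come in the order $a$, then $X$, then $t$, then the other $q_j$. Each $x\in X$ scans $X$ first. It then keeps $t$, which prunes $a$. Witness paths between points of $X$ stay in $X$, because a witness is scanned before the point it prunes. Lemma B.1 with $W=X$ now gives $\mathrm{err}_1(L)\ge m/n$.

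Each $x\in X$ has out-degree at most $m+1+O_\alpha(\log L)$. Each $q_i$ has out-degree at most $m+2$ by (3), and $t$ and $a$ have out-degree less than $n$. For $m=\lceil\sqrt L\rceil$, this gives $n\bar d_1\le(1+o(1))Lm$. $\square$

Taking $m=L$ instead gives $R<n\le4m$ and $\mathrm{err}_1(m)\ge1/4$. This proves part 2 for $\alpha\ge2$, where $h=1$.

### B.2. Tight example for the exponent

*Proof for Theorem 3.4, part 2, when $1<\alpha<2$.* We have $\alpha^{h-1}<1+2/\alpha\le\alpha^h$. Choose $r<1$ close to 1 such that $\theta=(1+r)/\alpha$ is not an integer power of $\alpha$ and satisfies

$$\theta>1,\qquad r+\theta>\alpha^{h-1}.$$

Let $j$ be the least integer for which $\kappa=\alpha^{j-1}$ exceeds $\theta$. Since $\alpha^{h-1}>2/\alpha>\theta$, we have $2\le j\le h$. Moreover,

$$1<\theta<\kappa<\alpha\theta=1+r<2.\tag{4}$$

**A block.** Take a complete $m$-ary tree of height $j$, with root $o$ and leaves at height 0. For distinct nodes $\sigma,\tau$, put $D_T(\sigma,\tau)=\alpha^{i-1}$ if one is an ancestor of the other and that ancestor has height $i$. Otherwise put $D_T(\sigma,\tau)=\kappa$. These values lie in $[1,2)$, so $D_T$ is a metric. A node outside a rooted subtree is equidistant from all nodes of that subtree.

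A block consists of two copies of this tree: a *query tree* with nodes $\sigma$, and an *answer tree* with nodes $\sigma^*$. Define

$$D(\sigma,\tau)=D_T(\sigma,\tau),\qquad D(\sigma^*,\tau^*)=\frac\theta\kappa D_T(\sigma,\tau),$$

$$D(\sigma,\tau^*)=\begin{cases}1+r&\text{if }\sigma\text{ is internal,}\\ r+D(\sigma^*,\tau^*)&\text{if }\sigma\text{ is a leaf.}\end{cases}$$

We check the triangles that meet both trees, using (4).

- With no query leaf, two sides equal $1+r$ and the third is less than 2.
- With one query leaf and two answer nodes, the inequalities follow from those of the answer tree.
- With two query leaves and one answer node, one side is $\kappa$. The other two differ by at most $\theta<\kappa$, and their sum is at least $2r+\theta>\kappa$.
- With a query leaf, an internal query node and an answer node, one side lies in $[1,\kappa]$, one equals $1+r$, and one lies in $[r,r+\theta]$. Each is at most the sum of the other two.

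**The dataset.** Place $m^{h-j}$ blocks at the leaves of an *outer* complete $m$-ary tree of height $h-j$. Two points in different blocks are at distance $\kappa\alpha^i$, where $i$ is the height of the lowest common ancestor of their blocks. This is a metric, because the distances between blocks form an ultrametric and each block has diameter $r+\theta<2\alpha\kappa$. There are $m^h$ query leaves, and $n\le4m^h$.

Consider a point $v\in\{\nu,\nu^*\}$ of some block. The *side subtrees* of $v$ are the at most $jm$ subtrees that remain when the path from $o$ to $\nu$ is deleted. The point $v$ breaks distance ties in this order:

1. the roots of all answer trees;
2. both copies of the roots of its side subtrees;
3. everything else.

**Edges into an answer tree.** We claim that, in $G$ and in $G_q$ for any query leaf $q$, a point $v$ outside an answer tree has at most one out-neighbor in it. This neighbor is $v^*$ if $v$ is a query leaf of the same block. Otherwise it can only be the root $o^*$.

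In the first case, $v^*$ is the unique nearest point to $v$, so it is kept. It prunes every other node $z$ of the answer tree, because

$$(\alpha-1)D(v^*,z)\le(\alpha-1)\theta=1+r-\theta<r.$$

In the second case, all nodes of the answer tree are at the same distance from $v$, which is at least $\alpha\theta$. The root $o^*$ is scanned first among them. If it is kept, it prunes the rest. If it is pruned, its witness lies outside the answer tree. Such a point is at least as close to each node of the answer tree as it is to $o^*$, so it prunes them all. This proves the claim.

**Out-degrees.** Fix $v$. The other blocks form $(m-1)(h-j)$ subtrees of the outer tree. In one at distance $\kappa\alpha^i$ from $v$, the query nodes have diameter at most $\kappa\alpha^{i-1}$, and so do the answer nodes. By (3), $v$ has at most two out-neighbors there.

In its own block, we show that $v$ has at most one out-neighbor in each copy of each side subtree. This is clear for a single leaf. Otherwise the root $\sigma$ of the side subtree has height $i-1$ for some $2\le i\le j$, and there are three cases.

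*The copy lies in the same tree as $v$.* Let $\lambda\in\{1,\theta/\kappa\}$ be the scale of this tree. All nodes of the copy are at the same distance from $v$, which lies in $[\lambda\alpha^{i-1},\lambda\kappa]$, and the root of the copy is scanned first. If the root is kept, it prunes its descendants, which are at distance $\lambda\alpha^{i-2}$ from it.

Suppose instead that the root is pruned. Every point outside this tree is at distance more than $\lambda\kappa$ from it. This follows from (4) and from $r+\theta/\kappa>r+1/\alpha>\theta$. So the witness lies in the same tree, outside the subtree. It is equidistant from all nodes of the subtree and prunes them all.

*The point $v$ is in the query tree and the copy is in the answer tree.* The claim above applies.

*The point $v$ is in the answer tree and the copy is in the query tree.* The internal nodes of the copy are at distance $1+r$ from $v$. Its leaves are at distance at least $r+(\theta/\kappa)\alpha^{i-1}>1+r$. A witness for $(v,\sigma)$ must lie within $\theta<\kappa$ of $\sigma$, so it must be an ancestor or descendant of $\sigma$ in the query tree. All of these are scanned after $\sigma$. Hence $\sigma$ is kept, and it prunes its descendants because $\alpha^{i-1}\le\kappa<1+r$.

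Adding the two copies of the path from $o$ to $\nu$, we obtain

$$R\le2(m-1)(h-j)+2jm+2(j+1)\le4hm.$$

**The trap.** Let $s$ be the root of a fixed query tree, and let $q$ be any query leaf. Its nearest neighbor is $q^*$, at distance $r$. Let $W$ consist of all points except $q$ and the answer tree of its block.

Points of $W$ are at distance between 1 and $\alpha^{h-1}$ from $q$. By the claim, the only possible out-neighbors of $W$ outside $W$ are $o^*$ and the leaves $\tau^*\ne q^*$. These are at distance $r+\theta>\alpha^{h-1}$ from $q$. So condition 2 of Lemma B.1 holds.

For condition 1, suppose first that $h=j$. Then $W$ is the query tree without $q$, and has at least $m^h$ nodes. A witness for a pair $(v,p)$ in $W$ lies within $\kappa/\alpha$ of $p$, whereas an out-neighbor of $v$ in the answer tree is at distance at least $1+r$ from $p$. Thus witness paths stay in $W$.

Now suppose that $h>j$. All distances are at most $r+\theta<\alpha^h$. Every node after $s$ on a witness path toward $p$ is therefore at distance less than $\alpha^{h-1}$ from $p$. So it lies below the same child of the outer root as $p$. Consequently, all points below the $m-1$ children not containing $q$ are reachable inside $W$. There are at least $2(m-1)m^{h-1}\ge m^h$ of them.

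Lemma B.1 applies to all $m^h$ query leaves, so $\mathrm{err}_1(m^h)\ge1/4$. $\square$

### B.3. Tight example without sorting

*Proof for Theorem 3.5.* Take orthonormal vectors $f$, $w_j$ and $e_{ji}$ for $1\le i,j\le m$. Let $u_{ji}=\cos\phi\,w_j+\sin\phi\,e_{ji}$, where $\sqrt2\sin\phi=1/\alpha$. *Group* $j$ consists of the points

$$q_{ji}=u_{ji},\qquad a_{ji}=1.55\,u_{ji},\qquad t_{ji}=2.01\,u_{ji}\qquad(1\le i\le m).$$

Add a set $X$ of $m^2$ equally spaced points on the segment from $0$ to $0.1f$, so that $n=4m^2$. Different groups are orthogonal, and for $i\ne l$,

$$\|\lambda u_{ji}-\lambda'u_{jl}\|^2=(\lambda-\lambda')^2+\lambda\lambda'/\alpha^2.\tag{5}$$

Each of the $3m$ sets $\{\lambda u_{ji}\}_i$ has diameter $\lambda/\alpha$ and is at distance at least $\lambda$ from every point outside group $j$. The set $X$ has diameter $0.1$ and is at distance at least 1 from every other point. By (3), $R\le6m+O(\log m)$ for all orders. Part 1 now follows from Theorem 1.1.

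For part 2, list the input as all points $t_{ji}$, then all $a_{ji}$, then all $q_{ji}$, then $X$, with indices in lexicographic order. Fix $q=q_{ji}$ with $i\ge3$, and let

$$W=X\cup\{q_{jl},a_{jl}:l\ne i\}.$$

We have $D(a_{ji},q)=0.55<1/\alpha$. By (5), the points of $W$ are at distance between $1/\alpha$ and $\sqrt{1.01}$ from $q$. All remaining points are at distance at least $1.01$. Witness paths between points of $X$ stay in $X$. To apply Lemma B.1 with $s\in X$ and $L=m^2$, it remains to show that no $v\in W$ keeps $a_{ji}$.

Suppose that $v\in\{q_{jl},a_{jl}\}$. By (5),

$$D(v,t_{ji})^2\le1.01^2+1.55\cdot2.01/1.7^2<2.1.$$

Every point $p$ scanned before $t_{ji}$ has $\alpha D(p,t_{ji})\ge2.01$, so $t_{ji}$ is kept. It prunes $a_{ji}$, since

$$\alpha D(t_{ji},a_{ji})\le0.828<0.86<\min\Big\{\frac{1.55}{\alpha},\sqrt{0.55^2+\frac{1.55}{\alpha^2}}\Big\}\le D(v,a_{ji}).$$

Suppose that $v\in X$. Among $t_{j1},\dots,t_{jm}$, it keeps exactly $t_{j1}$. If it keeps $a_{j2}$, then $a_{j2}$ prunes $a_{ji}$. Otherwise $a_{j2}$ is pruned by $t_{j1}$, by $a_{j1}$, or by a point of another group. Each of these points is equidistant from $a_{j2}$ and $a_{ji}$, and so is $v$. Hence $a_{ji}$ is pruned as well.

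We conclude that $\mathrm{err}_1(m^2)\ge m(m-2)/(4m^2)\ge1/8$. $\square$

### B.4. Tight examples for the thresholds

*Proof for Theorem 3.6, part 2.* Let $y$ be the origin. In each of $m$ mutually orthogonal planes, place unit vectors $t_i,a_i,q_i$ at angles $-40^\circ$, $0^\circ$ and $55^\circ$. Then $n=3m+1$, and

$$D(t_i,a_i)<1/\sqrt2,\qquad D(q_i,a_i)<1,\qquad D(q_i,t_i)>\sqrt2.$$

Every unit vector keeps $y$, since no other point is within $1/\alpha$ of $y$. As $\alpha\le\sqrt2$, the point $y$ then prunes all points of the other planes. There are therefore at most $9m+3m<4n$ edges.

Let $y$ break ties by scanning the $t_i$ first. It keeps all of them, and each $t_i$ prunes $a_i$.

For the query $q_i$, take $s=y$ and $W=S\setminus\{t_i,a_i,q_i\}$. Points of $W$ are at distance 1 or $\sqrt2$ from $q_i$, and their only out-neighbor outside $W$ is $t_i$. After leaving $y$, a witness path toward $p$ stays within distance $1/\alpha<1$ of $p$, and hence in the plane of $p$. So all $n-3$ points of $W$ are reachable inside $W$. Lemma B.1 gives $\mathrm{err}_1(L)\ge m/(3m+1)\ge1/4$. $\square$

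*Proof for Theorem 3.6, part 3.* Fix $\xi\in(\alpha,2)$ and let $m=n-L-3$. The points are $x_1,\dots,x_L$, $q_1,\dots,q_m$ and $y,t,a$. Set

$$D(x_l,y)=D(x_l,t)=D(y,t)=D(t,a)=D(q_i,a)=1,$$
$$D(q_i,y)=\xi/\alpha,\qquad D(q_i,x_l)=\xi,$$

and let all other distances be 2. All distances lie in $[1,2]$, so this is a metric, and edges of length 1 are never pruned.

Each $x_l$ keeps $y$ and $t$. Then $y$ prunes every $q_i$ and every other $x_{l'}$, and $t$ prunes $a$. Each $q_i$ keeps $a$ and $y$. Then $y$ prunes every $x_l$, and $a$ prunes $t$ and the other $q_{i'}$. The remaining three points have out-degree less than $n$, so $\bar d_1<5$.

For the query $q_i$, take $s=y$ and $W=\{y,x_1,\dots,x_L\}$. The point $y$ keeps every $x_l$, and it keeps $t$, which prunes $a$. The out-neighbors of $W$ outside $W$ are thus among $t$ and the other $q_{i'}$. These are at distance $2>\xi$ from $q_i$. Lemma B.1 gives $\mathrm{err}_1(L)\ge m/n$. $\square$

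## C. Convergence Analysis of Beam Search

Both proofs apply Lemma 2.1 with $U$ equal to the set of nodes expanded so far. The resulting node $t$ is visited and unexpanded. By (1) and the rule for choosing the next node $x$ to expand,

$$D(x,q)\le D(t,q).\tag{6}$$

### C.1. Proof for Theorem 3.7

*Proof.* It suffices to show that each failing query has at least $L+1$ in-neighbors in $G$. If the run terminates before the cutoff, this is Lemma 3.2.

Otherwise, the run performs $L+T$ steps without visiting a nearest neighbor $a$ of $q$, where $T=\lceil\log_\alpha(1+\frac\delta{\alpha-\gamma})\rceil$. Put $r=D(a,q)$. Consider a step that expands $x$, and let $\mu$ and $\mu'$ be the smallest distances from a visited point to $q$ before and after the step. We have

$$D(x,q)\le\gamma r+(\mu-r).$$

This is clear if $D(x,q)=\mu$. Otherwise the best member of the list has already been expanded, and the bound follows from Lemma 2.1 and (6).

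If $(x,q)$ is not an edge of $G$, then by Lemma 3.1 the step visits a witness for $(x,q)$. Hence $\mu'\le D(x,q)/\alpha$, and so

$$0\le\mu'-r\le\frac{(\mu-r)-(\alpha-\gamma)r}{\alpha}.$$

Such a step requires $\mu-r\ge(\alpha-\gamma)r$, and it divides $\mu-r$ by at least $\alpha$. Initially $\mu-r<\delta r$, and $\mu$ never increases. There are therefore at most $T$ such steps. The remaining steps expand at least $L$ distinct in-neighbors of $q$, and $a$ is one more. $\square$

### C.2. Proof for Theorem 3.8

*Proof.* We first show that a failing query $q$ has at least $L$ other points within distance $(c+1)r$, where $r=r_k(q)$. For a run that terminates, this follows from (2).

For a run that is cut off, some point $a$ with $D(a,q)\le r$ is outside the list and closer to $q$ than one of its members. By (1), $a$ was never visited. Let $x_i$ be the $i$th expanded node and put $\mu_i=\max\{D(x_i,q),r\}$. Lemma 2.1 with $\gamma=1+2/\alpha$, together with (6), gives

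$$\mu_{i+1}-cr\le\frac{\mu_i-cr}{\alpha}.$$

Since $\mu_1\le\delta r$, we get $\mu_i\le(c+1)r$ for all $i>\lceil\log_\alpha\delta\rceil$. This gives the required $L$ points.

Now fix $x\in S$, and count the points $q\ne x$ with $D(x,q)\le(c+1)r_k(q)$. Split the values of $D(x,q)$ into at most $1+\log_2\delta$ ranges $[\ell,2\ell)$. In one such range, every counted point has $r_k(q)\ge\ell/(c+1)$.

Choose the integer $i$ with $4(c+1)<2^i\le8(c+1)$. The ball of radius $2\ell$ about $x$ is covered by at most $2^{i\Delta}\le(8c+8)^\Delta$ balls of diameter less than $\ell/(c+1)$. Each contains at most $k$ counted points of this range. Otherwise one of them would have $r_k(q)<\ell/(c+1)$.

The total number of counted pairs $(x,q)$ is thus at most $nk(8c+8)^\Delta(1+\log_2\delta)$. Each failing query accounts for at least $L$ of them. $\square$
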